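\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{The Exact Reachable Set of Distributed Optimization Over Switching Networks via Input Feedforward Passivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what arbitrary switching of the communication graph can do to a distributed optimization algorithm in a large network. Input feedforward passivity (IFP) gives two restrictions on states of rest: the local gradients sum to zero, and the total storage does not grow. We prove that there is no third restriction, provided that the decision variable has dimension at least two and the normalized Hessians have no common invariant subspace. Every profile of estimates that obeys the two restrictions can be approached by switching among undirected graphs. This holds for a general class of constant-coefficient algorithms, including gradient tracking, and the IFP-based event-triggered algorithm reaches nothing else. Next, for quadratic costs, we show that the two basic estimates given by passivity are sharp. The worst-case error of a single agent is $\Theta(\sqrt N)$ in a network of $N$ agents, although it stays bounded for scalar problems. The worst-case number of events triggered at disagreement at least $\zeta$ is $\Theta(N\zeta^{-2})$, as soon as $N$ is polylogarithmic in $1/\zeta$. All results apply at condition numbers arbitrarily close to one.
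\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} distributed optimization, each agent holds one term of a sum, and the agents look for its minimizer by exchanging estimates with their neighbors. Exact convergence with constant gains is achieved by proportional-integral algorithms \cite{kia}, zero-gradient-sum algorithms \cite{lu2011,lu2012}, gradient tracking \cite{nedic} and many related methods \cite{svl}.

A central goal is scalability: neither the design nor its guarantees should depend on the number $N$ of agents or on how the links change. Passivity has been very effective for the design. The work \cite{lch} uses input feedforward passivity (IFP) to obtain local gain conditions over jointly connected balanced digraphs. Li, Su and Liu \cite{lsl}, whose letter is our starting point, add event-triggered communication and a stepsize independent of $N$. Later dissipativity-based results include \cite{soneira,karakai,lal}. The guarantees are less well understood. The storage is a sum over the agents, so it bounds the error of one agent only by $O(\sqrt N)$, whereas scalable stability asks for a bound free of $N$ \cite{besselink}. One may expect this factor to be an artifact of the proof. Indeed, consensus algorithms \cite{moreau} and scalar pairwise equalizing \cite{lu2011} never leave the convex hull of the initial estimates. The work \cite{colla} studies the worst agent numerically and obtains bounds that grow sublinearly with $N$. We know of no result that says which transients can actually occur under switching.

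A second question is how much communication event-triggering needs. In \cite{lsl}, the saving is shown by simulation. The dissipation inequality bounds the number of events at disagreement at least $\zeta$ by $O(N\zeta^{-2})$. This again looks wasteful, since pairwise averaging admits only $O(N^2\zeta^{-1})$ interactions at that distance. Such counts are studied for agreement systems in \cite{chazelle}.

In this work, we show that passivity loses nothing once the decision variable is a vector and the Hessians are irreducible. Theorem~\ref{thm:reach} identifies the reachable set of the IFP-based algorithm with a sublevel set of its storage on the zero-gradient-sum manifold. It also shows that no algorithm in a broad constant-coefficient class has a smaller reachable set. Theorems~\ref{thm:peak} and~\ref{thm:events} show that the orders $\sqrt N$ and $N\zeta^{-2}$ are attained on copies of any fixed irreducible quadratic problem. Only the switching is adversarial.

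Several tools come from elsewhere. The pairwise equalizing map and its Lyapunov function are due to \cite{lu2011}. The use of the Hahn--Banach theorem to produce entropy functions follows \cite{feinberg}, and the overdetermined equations in Lemma~\ref{lem:rigid} resemble the entropy conditions of \cite{friedrichs}. The schedule in Lemma~\ref{lem:split} is used in \cite{czartowski,fritz} to approximate permutations by scalar averaging. We use it to separate the components of a vector, as in the plate model of chromatography \cite{martin}.

\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\otimes$ for the Kronecker product. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on the costs and the gains, but not on $N$ or $\zeta$.

\subsection{Convex Analysis}
Let $g:\mathbb R^m\to\mathbb R$ be smooth with $\mu I\le\nabla^2g\le lI$ and $\mu>0$. Then $\nabla g$ is a bi-Lipschitz diffeomorphism of $\mathbb R^m$. The Bregman divergence
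\[
D_g(w,x)=g(w)-g(x)-\nabla g(x)^T(w-x)
\]
is at least $\frac\mu2\|w-x\|^2$ and satisfies
\begin{align}
D_g(w,x)={}&D_g(w,x')+D_g(x',x)\nonumber\\
&+(\nabla g(x')-\nabla g(x))^T(w-x').\label{eq:three}
\end{align}
A bounded midpoint-convex function on an open ball is convex \cite{bernstein}. It is therefore locally Lipschitz and differentiable almost everywhere.

\subsection{Communication Network and Graph Theory}
At step $k$, the digraph $\mathcal G(k)$ has weights $a_{ij}(k)\ge0$, where $a_{ij}(k)>0$ means that agent $i$ hears agent $j$. Put $d_i(k)=\sum_ja_{ij}(k)$. The graph is \emph{weight-balanced} if $d_i(k)=\sum_ja_{ji}(k)$ for all $i$. A graph sequence is \emph{uniformly jointly strongly connected} (UJSC) if its unions over all windows of some fixed length are strongly connected.

A \emph{matching} is a possibly empty set of disjoint undirected links of unit weight. Every finite sequence of matchings is the beginning of a periodic UJSC sequence: append two matchings whose union is a path through all agents, and repeat.

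\subsection{Passivity}
A discrete-time system with input $u$ and output $y$ is IFP($\nu$) if it has a nonnegative storage function whose increment in each step is at most $u^Ty-\nu\|u\|^2$.

\subsection{Problem Formulation}
To vary the size of the network while keeping the problem fixed, take costs $g_1,\dots,g_K:\mathbb R^m\to\mathbb R$, called \emph{types}. A \emph{copy} consists of one agent of each type. The network consists of $n$ copies, so $N=nK$. Agent $i$ has type $p(i)$ and cost $f_i=g_{p(i)}$. The solution $x^*$ of
\begin{equation}
\min_{\mathrm x}\sum_{i=1}^Nf_i(\mathrm x)
\end{equation}
does not depend on $n$. Let $H_p=\nabla^2g_p$ and $D_p=D_{g_p}$, and let $x_p^\circ$ minimize $g_p$. For a \emph{profile} $y=(y_1,\dots,y_K)$, define
\[
E(y)=\sum_{p=1}^KD_p(x^*,y_p),\qquad E_0=E(x_1^\circ,\dots,x_K^\circ).
\]

\begin{assumption}\label{as:cost}
Each $g_p$ is $C^\infty$ with $\mu I\le H_p\le lI$ and $\mu>0$. The points $x_p^\circ$ are not all equal.
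\end{assumption}
\begin{assumption}\label{as:graph}
Each $\mathcal G(k)$ is weight-balanced, with $d_i(k)\le1$.
\end{assumption}
\begin{assumption}[Irreducibility]\label{as:irr}
We have $m\ge2$. For every $x$, the only subspaces invariant under all the matrices $H_1(x)^{-1}H_p(x)$ are $\{0\}$ and $\mathbb R^m$.
\end{assumption}

Assumptions~\ref{as:cost} and~\ref{as:graph} are in force throughout.

\begin{remark}
Assumption~\ref{as:irr} holds for generic quadratic costs when $m\ge2$ and $K\ge3$. It also holds if $H_1=\mu I$ and $H_p(x)=\mu I+s_p(x)r_pr_p^T$ for $p\ge2$, where $s_p>0$ and the $r_p$ span $\mathbb R^m$ and are pairwise non-orthogonal. Such Hessians arise in regularized logistic regression.
\end{remark}

\section{Algorithms Under Switching}
\subsection{IFP-based Event-triggered Algorithm}
The discrete-time algorithm of \cite{lsl} is
\begin{subequations}\label{eq:ifp}
\begin{align}
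x_i(k+1)&=x_i(k)-\delta z_i(k),\\
\lambda_i(k+1)&=\lambda_i(k)-\delta u_i(k),\\
u_i(k)&=\beta\textstyle\sum_ja_{ij}(k)\big(\hat x_j(k)-\hat x_i(k)\big),
\end{align}
\end{subequations}
where $z_i=\alpha\nabla f_i(x_i)+\lambda_i$ and $\hat x_i$ is the last value broadcast by agent $i$. As in \cite{lsl}, this value is available to all current neighbors. The agents start at rest, with $x_i(0)=\hat x_i(0)=x^\circ_{p(i)}$ and $\lambda_i(0)=0$. The positive gains satisfy
\begin{equation}\label{eq:gains}
\alpha\delta l\le1,\qquad|\nu|\beta<\frac12,\qquad\nu:=-\frac{1+\alpha\delta\mu/2}{\alpha^2\mu^2}.
\end{equation}
Let $e_i=x_i-\hat x_i$, and define the \emph{disagreement} $\Delta_i\ge0$ by $\Delta_i^2=\sum_ja_{ij}\|\hat x_j-\hat x_i\|^2$. For a fixed $c\in[0,1)$, agent $i$ broadcasts when
\begin{equation}\label{eq:trigger}
d_i\|e_i\|^2\le c\left(\tfrac12-|\nu|\beta d_i\right)^2\Delta_i^2
\end{equation}
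fails. Within a step, the test is repeated until \eqref{eq:trigger} holds for all agents. Each agent fires at most once per step, since firing sets $e_i=0$. The case $c=0$ is the algorithm without event-triggering.

\begin{lemma}\label{lem:ifp}
Each agent in \eqref{eq:ifp} is IFP($\nu$) from $u_i$ to $x_i-x^*$ with storage function $V_i/\delta$, where
\begin{align*}
V_i&=\tfrac{1}{\alpha\mu}\|z_i\|^2-(x_i-x^*)^Tz_i+\alpha D_{p(i)}(x^*,x_i)\\
&\ge\tfrac{\alpha\mu}{4}\|x_i-x^*\|^2.
\end{align*}
\end{lemma}
\begin{proof}
The lower bound follows by minimizing over $z_i$. Drop the index $i$, and put $h=\alpha\delta\mu$ and $s=\|u\|/(\alpha\mu)$. We have $z(k+1)=(I-\alpha\delta B)z-\delta u$, where $B$ is an average of Hessians. Hence
\begin{equation}\label{eq:z}
\|z(k+1)\|\le(1-h)\|z\|+hs,
\end{equation}
and the first term of the storage $V_i$ increases by at most
\[
\delta\left(-(2-h)\|z\|^2+2(1-h)s\|z\|+hs^2\right).
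\]
The other two terms add up to $-(x-x^*)^T\lambda+\alpha(f(x^*)-f(x))$. By strong convexity, they increase by at most
\[
\delta\left((x-x^*)^Tu+(1-\tfrac h2)\|z\|^2+hs\|z\|\right).
\]
The sum of the two bounds is
\[
\delta\left((x-x^*)^Tu+(1+\tfrac h2)s^2-(1-\tfrac h2)(\|z\|-s)^2\right),
\]
and $(1+\frac h2)s^2=-\nu\|u\|^2$.
\end{proof}

\begin{remark}
The storage function is that of \cite{lsl}, but the index differs. A quadratic cost of curvature $\mu$ gives the transfer function $\delta^2/((s-1)(s-1+\alpha\delta\mu))$. Its real part tends to $\nu$ as $s\to1$ on the unit circle, so $|\nu|$ cannot be lowered under Assumption~\ref{as:cost}. The discrete-time index stated in \cite{lsl} has smaller magnitude when $l>\mu$ and $\delta$ is small, and we do not use it.
\end{remark}

\begin{lemma}\label{lem:diss}
Let $V=\sum_iV_i$ and $\gamma=\delta\beta(1-\sqrt c)(\frac12-|\nu|\beta)$. Then
\begin{gather}
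V(k+1)-V(k)\le-\gamma\textstyle\sum_i\Delta_i(k)^2,\label{eq:diss}\\
\textstyle\sum_i\|x_i(k)-x^*\|^2\le4nE_0/\mu.\label{eq:l2}
\end{gather}
\end{lemma}
\begin{proof}
Put $\theta_i=\frac12-|\nu|\beta d_i$. Balance gives $\sum_i(\hat x_i-x^*)^Tu_i=-\frac\beta2\sum_i\Delta_i^2$. The Cauchy--Schwarz inequality gives $\|u_i\|\le\beta\sqrt{d_i}\Delta_i$, so $e_i^Tu_i\le\beta\sqrt c\,\theta_i\Delta_i^2$ by \eqref{eq:trigger}. By Lemma~\ref{lem:ifp}, the increment of $V$ is at most $-\delta\beta(1-\sqrt c)\sum_i\theta_i\Delta_i^2$. This proves \eqref{eq:diss}, and \eqref{eq:l2} follows from $V(0)=\alpha nE_0$.
\end{proof}

\begin{remark}\label{rem:scalar}
Scalar problems obey a much stronger bound. Let $m=1$, $c=0$ and $\beta\le\alpha^2\mu^2/4$, and put $\tilde x_i=x_i-2z_i/(\alpha\mu)$. For $h=\alpha\delta\mu$ and some $h_i(k)\in[h,1]$,
\begin{align*}
x_i(k+1)&=(1-\tfrac h2)x_i+\tfrac h2\tilde x_i,\\
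\tilde x_i(k+1)&=(h_i-\tfrac h2)x_i+(1+\tfrac h2-h_i)\tilde x_i+\tfrac{2\delta}{\alpha\mu}u_i.
\end{align*}
After substituting $u_i$, both right-hand sides are convex combinations. Thus every $x_i(k)$ stays in $[\min_px_p^\circ,\max_px_p^\circ]$, for all $N$ and all switching.
\end{remark}

\subsection{Constant-coefficient Algorithms}
Our lower bounds concern a class modeled on that of \cite{svl}:
\begin{subequations}\label{eq:general}
\begin{align}
\xi_i(k+1)={}&(F_1\otimes I)\xi_i(k)\nonumber\\
&+(F_2\otimes I)\nabla f_i(x_i(k))+v_i(k),\\
x_i(k)={}&(F_3\otimes I)\xi_i(k)+w_i(k).
\end{align}
\end{subequations}
Here $F_1\in\mathbb R^{r\times r}$, $F_2\in\mathbb R^{r\times1}$ and $F_3\in\mathbb R^{1\times r}$, with $r$ arbitrary. The communication terms $v_i$, $w_i$ may come from any deterministic causal rule, which may be nonlinear or event-triggered.

\begin{definition}
Algorithm \eqref{eq:general} is \emph{admissible} if the following hold.
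\begin{enumerate}
\item[(a)] The $v_i(k)$, and likewise the $w_i(k)$, sum to zero over each connected component of $\mathcal G(k)$.
\item[(b)] $F_3(sI-F_1)^{-1}F_2$ has a pole at $s=1$. If there are never any links, then $x_i(k)\to x^\circ_{p(i)}$.
\item[(c)] If $\mathcal G(k)$ is eventually a fixed matching, then each $\xi_i$ converges, $v_i\to0$, $w_i\to0$, and $x_i-x_j\to0$ for matched agents.
\end{enumerate}
\end{definition}
Thus the coupling is balanced, the gradient loop has an integrator, and isolated agents and pairs settle. Gradient tracking is an example. In stacked form, with Laplacian $L$, $0<\beta<1$ and $s(0)=0$, it reads
\begin{align*}
x(k+1)&=x-\beta Lx-\alpha(s+\nabla f(x)),\\
s(k+1)&=s-\beta L(s+\nabla f(x)).
\end{align*}
Once the matching is fixed, each pair runs the same method on costs shifted by linear terms. So (c) holds for small $\alpha$ by the convergence theorem of \cite{nedic} for connected undirected graphs.

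\begin{lemma}\label{lem:adm}
Algorithm \eqref{eq:ifp} is admissible.
\end{lemma}
\begin{proof}
Take $\xi_i=(x_i,\lambda_i)$, $v_i=(0,-\delta u_i)$ and $w_i=0$. Balance gives (a). An isolated agent runs gradient descent, with transfer function $-\alpha\delta/(s-1)$, which gives (b). By \eqref{eq:diss}, $\Delta_i\to0$. Hence $u_i\to0$, and $z_i\to0$ by \eqref{eq:z}. For matched agents, \eqref{eq:trigger} yields
\begin{equation}\label{eq:pair}
\|x_i-x_j\|\le2\Delta_i.
\end{equation}
On each component $S$ of the final matching, $\sum_S\lambda_i$ is constant. So $\sum_S\nabla f_i(x_i)$ converges, and then $x_i$ and $\lambda_i$ converge as well.
\end{proof}

\subsection{Slow Switching}
A \emph{configuration} assigns a position in $\mathbb R^m$ to each agent. In the initial configuration, agent $i$ is at $x^\circ_{p(i)}$. The \emph{rest configuration} of a finite graph sequence is the limit of the estimates when the sequence is followed by the empty graph forever.

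In a \emph{meeting} \cite{lu2011}, agents of types $p$ and $q$ at positions $x$ and $y$ both move to the point $T=T_{pq}(x,y)$ defined by
\begin{equation}\label{eq:meet}
\nabla g_p(T)+\nabla g_q(T)=\nabla g_p(x)+\nabla g_q(y).
\end{equation}
By \eqref{eq:three}, for every $w$,
\begin{equation}\label{eq:drop}
D_p(w,T)+D_q(w,T)\le D_p(w,x)+D_q(w,y),
\end{equation}
with strict inequality if $x\ne y$. A \emph{round} performs the meetings of one matching. It is a Lipschitz map on configurations. Any $2^s$ agents of one type can be \emph{averaged} in $s$ rounds, using the edge directions of a hypercube in turn. They end at the point whose gradient is the mean of their gradients.

The next lemma reduces every admissible algorithm to rounds.

\begin{lemma}\label{lem:slow}
Let matchings $\mathcal M_1,\dots,\mathcal M_R$ take the initial configuration through $\mathbf y^1,\dots,\mathbf y^R$. Run an admissible algorithm on the graphs $\emptyset,\mathcal M_1,\emptyset,\dots,\mathcal M_R,\emptyset$, and let $\varepsilon>0$. If each graph is held sufficiently long, given the earlier holding times, then for every $t$ the rest configuration after $\mathcal M_t$ is within $\varepsilon$ of $\mathbf y^t$.
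\end{lemma}
\begin{proof}
By (b), there are an integer $j\ge0$ and polynomials $\varphi$, $\chi$ with $\varphi(1)\ne0$, $\chi(1)=0$ and
\begin{align*}
F_3\operatorname{adj}(sI-F_1)F_2&=(s-1)^j\varphi(s),\\
\det(sI-F_1)&=(s-1)^j\chi(s).
\end{align*}
With $\sigma$ the forward shift, put
\[
\omega_i(k)=\big(\varphi(\sigma)\nabla f_i(x_i(k))-\chi(\sigma)x_i(k)\big)/\varphi(1).
\]
This is a continuous function of $x_i(k),\dots,x_i(k+r)$.

Suppose that the graph is eventually a fixed matching, and that no link leaves or enters a set $S$ from step $k_0$ on. Summing \eqref{eq:general} over $S$ removes the communication terms. The Cayley--Hamilton theorem then gives $(\sigma-1)^j\sum_S\omega_i(k)=0$ for $k\ge k_0$. So $\sum_S\omega_i(k)$ is a polynomial in $k$. It converges by (c), hence it is constant, and
\begin{equation}\label{eq:cons}
\sum_{i\in S}\omega_i(k_0)=\sum_{i\in S}\nabla f_i\Big(\lim_{k\to\infty}x_i(k)\Big).
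\end{equation}

Now take a sequence of length $k_0$ with rest configuration $\bar{\mathbf x}$. Continue it by at least $r+1$ empty graphs and then by a matching $\mathcal M$ forever. The values $\omega_i(k_0)$ are the same as for the empty continuation. Apply \eqref{eq:cons} to both continuations and to each component of $\mathcal M$. Together with (c), this shows that the new limit $\mathbf x^\infty$ is the outcome of the round $\mathcal M$ applied to $\bar{\mathbf x}$.

Finally, remove $\mathcal M$ at step $k_1$. Then $\omega_i(k_1)$ is a fixed continuous function of $\xi_i(k_1)$. By (c), as $k_1\to\infty$, the state $\xi_i(k_1)$ tends to an equilibrium of the isolated agent with estimate $x_i^\infty$. So $\omega_i(k_1)\to\nabla f_i(x_i^\infty)$. By \eqref{eq:cons} with $S=\{i\}$, the new rest configuration tends to $\mathbf x^\infty$. Since rounds are Lipschitz, the claim follows by induction.
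\end{proof}

\section{Reachable Set}
Assumption~\ref{as:irr} is in force from now on.

\subsection{Uniqueness of the Storage Function}
For scalar averaging, $\sum_i\Phi(x_i)$ is a Lyapunov function for every convex $\Phi$. Under irreducibility, only the storage at rest survives.

\begin{lemma}\label{lem:rigid}
Let $\Phi_1,\dots,\Phi_K$ be bounded functions on an open ball $\mathcal B$. Suppose that for all $p$, $q$,
\begin{equation}\label{eq:mono}
\Phi_p(T)+\Phi_q(T)\le\Phi_p(x)+\Phi_q(y)
\end{equation}
whenever $x$, $y$ and $T=T_{pq}(x,y)$ lie in $\mathcal B$. Then there are $\kappa\ge0$, $\ell\in\mathbb R^m$ and constants $\kappa_p$ such that
\[
\Phi_p(x)=\kappa D_p(x^*,x)+\ell^T\nabla g_p(x)+\kappa_p .
\]
\end{lemma}
\begin{proof}
Let $\Psi_p=\Phi_p\circ(\nabla g_p)^{-1}$. By \eqref{eq:mono} with $q=p$, it is midpoint-convex on every ball in the open set $\nabla g_p(\mathcal B)$. Hence all $\Psi_p$ and $\Phi_p$ are locally Lipschitz.

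Let $x$ be a point where all $\Phi_p$ are differentiable. By \eqref{eq:mono}, the function
\[
t\mapsto\Psi_p(\nabla g_p(x)+t)+\Psi_q(\nabla g_q(x)-t)
\]
has a local minimum at $t=0$. So $\psi(x)=\nabla\Psi_p(\nabla g_p(x))$ does not depend on $p$. The field $\psi$ is measurable and locally bounded, and
\begin{equation}\label{eq:grad}
\nabla\Phi_p=H_p\psi
\end{equation}
almost everywhere, hence in the sense of distributions. Let $X$ be the distributional Jacobian of $\psi$. Then
\[
\partial_j\partial_i\Phi_p=\textstyle\sum_s(\partial_i\partial_j\partial_sg_p)\psi_s+(H_pX)_{ij}.
\]
The left side and the sum are symmetric in $i$, $j$. Thus $H_pX=X^TH_p$ for all $p$.

Fix $x$, and suppose that a real matrix $Y$ satisfies $H_p(x)Y=Y^TH_p(x)$ for all $p$. It is self-adjoint for the inner product given by $H_1$, so it has a real eigenvalue. Moreover,
\[
H_1^{-1}H_pY=H_1^{-1}Y^TH_p=YH_1^{-1}H_p.
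\]
Its eigenspace is therefore invariant under all $H_1^{-1}H_p$, and $Y$ is a multiple of $I$. Consequently, the linear map $Y\mapsto(H_pY-Y^TH_p)_p$ is injective on traceless matrices. It has a left inverse that is smooth in $x$, namely its pseudoinverse. Applying this inverse shows that the traceless part of $X$ vanishes.

Hence $X=\kappa I$ for a scalar distribution $\kappa$. Given $j$, choose $i\ne j$. Then $\partial_j\kappa=\partial_j\partial_i\psi_i=\partial_i\partial_j\psi_i=0$. So $\kappa$ is constant and $\psi(x)=\kappa(x-x^*)+\ell$. Since $\nabla_xD_p(x^*,x)=H_p(x)(x-x^*)$, integrating \eqref{eq:grad} gives the formula. Strictness in \eqref{eq:drop} gives $\kappa\ge0$.
\end{proof}

\subsection{Positions of a Single Agent}
Call a point \emph{attainable} for type $p$ if, for some $n$, finitely many rounds from the initial configuration bring an agent of type $p$ to that point.

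\begin{lemma}\label{lem:dense}
For each type, the attainable points are dense in $\mathbb R^m$.
\end{lemma}
\begin{proof}
Let $S_p$ be their closure. Two agents can be prepared in disjoint groups of copies and then meet. By continuity, $x\in S_p$ and $y\in S_q$ imply $T_{pq}(x,y)\in S_p\cap S_q$.

Fix $y\in S_q$ and $x_0\in S_p$, and let $x_{t+1}=T_{pq}(x_t,y)\in S_p$. By \eqref{eq:drop} with $w=y$,
\[
D_p(y,x_{t+1})+D_q(y,x_{t+1})\le D_p(y,x_t).
\]
Thus $x_t\to y$, and $y\in S_p$. So all $S_p$ equal one set $S$, which has at least two points. The set $\mathcal C=\nabla g_1(S)$ is closed and contains the midpoint of any two of its points, so it is convex.

Suppose that $\mathcal C\ne\mathbb R^m$. If $\mathcal C$ has empty interior, choose a relative interior point. Otherwise, choose a boundary point nearest to some interior point. The tangent cone $\mathcal T$ of $\mathcal C$ at the chosen point is a nonzero proper subspace in the first case, and a half-space in the second. Since $m\ge2$, the subspace $U=\mathcal T\cap(-\mathcal T)$ is nonzero and proper in both cases.

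Write the chosen point as $\nabla g_1(x)$ with $x\in S$. The smooth map
\[
\lambda\mapsto\nabla g_1\big(T_{p1}(x,(\nabla g_1)^{-1}(\lambda))\big)
\]
sends $\mathcal C$ into itself and fixes this point. Its derivative there, $H_1(H_p+H_1)^{-1}$ evaluated at $x$, therefore preserves $\mathcal T$ and $U$. Its inverse $H_pH_1^{-1}+I$ preserves $U$ too. Then $H_1^{-1}U$ is invariant under every $H_1^{-1}H_p$, contrary to Assumption~\ref{as:irr}.
\end{proof}

\subsection{Exact Characterization}
\begin{definition}
A profile $y$ is \emph{reachable} for an algorithm if, for each $\varepsilon>0$, there are $n$ and a finite graph sequence whose rest configuration satisfies $\|\bar x_i-y_{p(i)}\|\le\varepsilon$ for all but at most $\varepsilon n$ agents.
\end{definition}

\begin{theorem}\label{thm:reach}
Under Assumptions~\ref{as:cost}--\ref{as:irr}, let
\[
\mathcal R=\Big\{y:\ \sum_{p=1}^K\nabla g_p(y_p)=0,\ \ E(y)\le E_0\Big\}.
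\]
\begin{enumerate}
\item[(i)] For every admissible algorithm, every $y\in\mathcal R$ is reachable, and matchings suffice.
\item[(ii)] For algorithm \eqref{eq:ifp}, the set of reachable profiles is exactly $\mathcal R$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:slow}, it suffices to use rounds. Fix $y\in\mathcal R$, an open ball $\mathcal B$ containing all $x_p^\circ$ and $y_p$, and $\varepsilon>0$.

\emph{Step 1: a formal sum of meetings.}
Consider the finitely supported signed measures on $\{1,\dots,K\}\times\mathcal B$ with the total variation norm. The continuous linear functionals on this space are given by bounded functions. Write $[p,x]$ for a unit mass, and put $\pi=\sum_p[p,x_p^\circ]$ and $\pi'=\sum_p[p,y_p]$. A \emph{move} is a measure
\[
[p,T]+[q,T]-[p,x]-[q,x'],\qquad T=T_{pq}(x,x'),
\]
with $x,x',T\in\mathcal B$. Its \emph{input} is $[p,x]+[q,x']$.

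We claim that $\pi'-\pi$ lies in the closed convex cone generated by the moves. Otherwise, the Hahn--Banach theorem gives bounded functions $\Phi_p$ that satisfy \eqref{eq:mono} and have $\sum_p(\Phi_p(y_p)-\Phi_p(x_p^\circ))>0$. By Lemma~\ref{lem:rigid}, this sum equals
\[
\kappa(E(y)-E_0)+\ell^T\textstyle\sum_p\nabla g_p(y_p)\le0,
\]
a contradiction. Approximating with rational coefficients, we obtain an integer $Q\ge1$ and moves $\tau_1,\dots,\tau_R$, possibly repeated, with
\begin{equation}\label{eq:formal}
Q(\pi'-\pi)=\tau_1+\dots+\tau_R+\pi_+-\pi_-.
\end{equation}
Here $\pi_\pm$ are nonnegative integer measures of mass at most $\varepsilon Q$.

\emph{Step 2: execution with helpers.}
View a nonnegative integer measure as a population of agents. Let $\pi_{\rm in}$ be the sum of the inputs of the moves, which has mass $2R$. Choose an integer $t\ge\max\{1,2R/(\varepsilon Q)\}$ and start from the population $t(Q\pi+\pi_+)+\pi_{\rm in}$.

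Whenever a population contains $\pi_{\rm in}$, one round can perform all $R$ moves. By \eqref{eq:formal}, the population after $j\le t$ such rounds is
\[
(t-j)(Q\pi+\pi_+)+j(Q\pi'+\pi_-)+\pi_{\rm in}.
\]
It always contains $\pi_{\rm in}$, so all $t$ rounds are possible. At the end, at least $tQ$ agents of each type $p$ are at $y_p$. Besides $tQ$ copies, we have used at most $2\varepsilon tQ$ \emph{helpers}, placed at prescribed points of $\mathcal B$.

\emph{Step 3: production of the helpers.}
By Lemma~\ref{lem:dense}, each type $p$ has $m+1$ attainable points whose images under $\nabla g_p$ span a simplex containing $\nabla g_p(\mathcal B)$. Let $n_0$ copies suffice to attain any one of these points. The number $n_0$ does not depend on $\varepsilon$.

Consider a helper of type $p$ at $x\in\mathcal B$. Bring $2^s$ agents of that type to the $m+1$ points, in proportions that approximate the barycentric coordinates of $\nabla g_p(x)$, and average them. This places $2^s$ agents within $O(2^{-s})$ of $x$ and uses $2^sn_0$ copies. Do so for every helper, and then run $2^s$ instances of Step~2 in parallel.

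The schedule of Step~2 does not depend on $s$, and rounds are continuous. So for large $s$, at least $2^stQ$ agents of each type end within $\varepsilon$ of their target. The total number of copies satisfies $2^stQ\le n\le2^stQ(1+2\varepsilon n_0)$. Hence at most $2Kn_0\varepsilon n$ agents miss their target. As $\varepsilon$ is arbitrary, (i) follows.

(ii) One inclusion follows from (i) and Lemma~\ref{lem:adm}. Conversely, a rest configuration of \eqref{eq:ifp} has $z_i=0$. Since $\sum_i\lambda_i=0$ and $V$ does not increase,
\[
\sum_i\nabla f_i(\bar x_i)=0,\qquad\sum_iD_{p(i)}(x^*,\bar x_i)\le nE_0.
\]
Let $y$ be reachable. Omit the exceptional agents from the second sum, divide by $n$ and let $\varepsilon\to0$. This gives $E(y)\le E_0$. By \eqref{eq:l2} and the Cauchy--Schwarz inequality, the exceptional agents contribute $O(\sqrt\varepsilon\,n)$ to the first sum. The same limit thus gives $\sum_p\nabla g_p(y_p)=0$.
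\end{proof}

\begin{remark}
The IFP-based algorithm has the smallest reachable set of all admissible algorithms. Profiles with $E(y)=E_0$ are included, so switching can rearrange the whole network while dissipating an arbitrarily small fraction of the storage. Since a cost may be listed several times among the types, the theorem also covers targets that spread one type over finitely many positions.
\end{remark}

\section{Overshoot and Triggering Events}
Theorem~\ref{thm:reach} does not say how large the network must be. We now obtain sharp orders for quadratic costs, that is, for constant $H_p$. A meeting is then
\[
T_{pq}(x,y)=(H_p+H_q)^{-1}(H_px+H_qy).
\]
Rounds commute with translations and scalings. Each round is an orthogonal projection for the inner product
\begin{equation}\label{eq:inner}
\langle\mathbf x,\mathbf y\rangle=\textstyle\sum_ix_i^TH_{p(i)}y_i.
\end{equation}
The substitution $x\mapsto H_1^{1/2}x$ replaces $H_p$ by $H_1^{-1/2}H_pH_1^{-1/2}$ in the rounds. It preserves Assumption~\ref{as:irr} and changes distances by bounded factors. So we assume $H_1=I$ when constructing rounds.

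\subsection{Splitting With Small Dissipation}
A \emph{batch at $v$} is a set of $b$ agents of type~1, all at the position $v$. We show that one batch can be turned into several batches of smaller amplitude with almost no loss.

\begin{lemma}\label{lem:split}
There are $\rho\in(0,1)$ and $C_0$ with the following property. Let $b\ge C_0$ be a power of two. Take a batch at $v$, and $C_0b$ further agents of each type at $0$. At most $C_0b$ rounds among these agents produce at most $m$ disjoint batches, at points $v_s$, such that $\|v_s\|\le\rho\|v\|$ and
\begin{equation}\label{eq:split}
(1-C_0b^{-1/2})\|v\|^2\le\textstyle\sum_s\|v_s\|^2\le\|v\|^2.
\end{equation}
\end{lemma}
\begin{proof}
The $H_p$ have no common eigenvector. By compactness of the unit sphere, there is $\rho_0<1$ such that, for every $v$, some $H_p$ satisfies $\|\Pi_sv\|\le\rho_0\|v\|$ for all its spectral projections $\Pi_s$. Fix this $p$, and let $h_s$ be the distinct eigenvalues of $H_p$.

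Let $M=M_0b$, where $M_0$ is a fixed integer with $M_0|h_s-h_t|\ge2$ for $s\ne t$. The windows $W_s=\lfloor Mh_s\rfloor+\{1,\dots,b\}$ are disjoint. Form a \emph{train} of type-1 agents, indexed by $j=1,\dots,b+\max_s\lfloor Mh_s\rfloor$, whose first $b$ members are the given batch. Form a \emph{column} of type-$p$ agents, indexed by $i=1,\dots,M$. Let train agent $j$ meet column agent $i$ in round $i+j-1$.

Let $y_{j,i}$ be the component of the outcome of this meeting in the eigenspace of $h=h_s$. Then
\[
y_{j,i}=\frac{y_{j,i-1}+hy_{j-1,i}}{1+h}=\sum_{t\ge0}\frac{h^t}{(1+h)^{t+1}}\,y_{j-t,i-1},
\]
where $y_{j,0}$ is the initial component and $y_{j,i}=0$ for $j\le0$. So each column agent convolves the train with a geometric distribution of mean $h$ and variance $h(1+h)$. Train agent $j$ ends at
\[
\textstyle\sum_s\Pr(1\le j-X_s\le b)\,\Pi_sv,
\]
where $X_s$ has mean $Mh_s$ and variance $Mh_s(1+h_s)$.

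Now average the agents in each window $W_t$. This gives a batch at $v_t=\sum_s\omega_{ts}\Pi_sv$, where
\[
\omega_{ts}=b^{-1}\,\mathbb E\,\big|W_t\cap(X_s+\{1,\dots,b\})\big|.
\]
Disjointness gives $\sum_t\omega_{ts}\le1$. Also,
\[
\omega_{ss}\ge1-b^{-1}\mathbb E\big|X_s-\lfloor Mh_s\rfloor\big|\ge1-\eta,\qquad\eta=O(b^{-1/2}).
\]
Hence $(1-\eta)^2\le\sum_t\omega_{ts}^2\le1$, which gives \eqref{eq:split}. Moreover, $\|v_t-\Pi_tv\|\le\eta\|v\|$. Take $\rho=(1+\rho_0)/2$ and $C_0$ large.
\end{proof}

\subsection{Overshoot of the Worst Agent}
\begin{theorem}\label{thm:peak}
Under Assumptions~\ref{as:cost}--\ref{as:irr} with quadratic costs, there is $c_1>0$, depending only on the types, such that the following holds for all large $n$. For every admissible algorithm, some periodic UJSC sequence of matchings with $O(\log^5N)$ switches per period gives
\[
\sup_{i,k}\|x_i(k)-x^*\|\ge c_1\sqrt N.
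\]
For algorithm \eqref{eq:ifp}, the supremum of the left side over all graph sequences is $\Theta(\sqrt N)$.
\end{theorem}
\begin{proof}
The upper bound is \eqref{eq:l2}. For the lower bound, put the origin at $x^*$. We first spread the storage of a few agents over many, and then reverse the schedule.

\emph{Step 1: spreading.}
Let $\eta_j=\eta_0(j+1)^{-2}$. Let $b_j\ge C_0$ be the least power of two with $C_0b_j^{-1/2}\le\eta_j$. Let $\mathbf y^0$ have $n_*$ \emph{marked} agents of type~1 at a unit vector $v_0$, and all other agents at $0$. The constants $\eta_0<1$ and $n_*$ are chosen below.

Before stage $j=0,1,\dots$, the marked agents will have norms at most $\rho^j$, and the sum $Z_j$ of their squared norms will be at most $n_*$. Call a marked agent \emph{heavy} if its norm exceeds $\rho^{j+1}$. There are at most $n_*\rho^{-2j-2}$ heavy agents.

In stage $j$, partition the ball of radius $\rho^j$ into at most $C\eta_j^{-m}$ cells of diameter at most $\eta_j\rho^j$, where $C$ depends only on $m$. In each cell, form groups of $b_j$ heavy agents, and unmark the fewer than $b_j$ heavy agents left over. Average each group. Apply Lemma~\ref{lem:split} to it with fresh agents at $0$, and transfer the marks from the group to the output batches. All groups are treated in parallel.

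The marked agents now have norms at most $\rho^{j+1}$. Adding the losses from the leftover agents, the averaging and the splitting gives
\[
0\le Z_j-Z_{j+1}\le Cb_j\eta_j^{-m}\rho^{2j}+n_*\eta_j^2\rho^{-2}+n_*\eta_j.
\]
Choose $\eta_0$ so that the last two terms sum over $j$ to at most $n_*/4$. The first term is summable and does not involve $n_*$. Choose $n_*$ at least four times its sum. Then $Z_J\ge n_*/2$ for every $J$.

Let $P_1,\dots,P_R$ be the rounds of the first $J$ stages, and let $\mathbf y=P_R\cdots P_1\mathbf y^0$. There are $R=O(\sum_{j<J}b_j)=O(J^5)$ rounds, and they involve $N'=O(\rho^{-2J})$ agents. Moreover,
\begin{equation}\label{eq:l1}
\sum_{i\ \rm marked}\|y_i\|\ge\rho^{-J}Z_J\ge\tfrac12n_*\rho^{-J}.
\end{equation}

\emph{Step 2: preparation.}
On these $N'$ agents, let $s_i=y_i/\|y_i\|$ if $i$ is marked and $y_i\ne0$, and $s_i=0$ otherwise. Then $\langle\mathbf y,\mathbf s\rangle$ is the left side of \eqref{eq:l1}.

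Fix $\varepsilon>0$. By Lemma~\ref{lem:dense}, each type has finitely many attainable points that approximate the unit ball within $\varepsilon$. Starting from the true initial configuration, we can thus prepare $N'$ agents in a configuration $\mathbf s'$ with $\|s_i'-s_i\|\le\varepsilon$. This takes $O(N')$ copies and $O(1)$ rounds, with constants depending on $\varepsilon$. Since $\langle\mathbf y,\mathbf y\rangle\le n_*$, we have $|\langle\mathbf y,\mathbf s'-\mathbf s\rangle|=O(\varepsilon\rho^{-J})$. So a small $\varepsilon$, independent of $J$, gives $\langle\mathbf y,\mathbf s'\rangle\ge\frac14n_*\rho^{-J}$.

\emph{Step 3: reversal.}
Apply the rounds to $\mathbf s'$ in reverse order. They are self-adjoint for \eqref{eq:inner}, so
\[
\langle\mathbf y^0,P_1\cdots P_R\mathbf s'\rangle=\langle\mathbf y,\mathbf s'\rangle\ge\tfrac14n_*\rho^{-J}.
\]
Therefore one of the $n_*$ agents marked at the start ends at distance at least $\rho^{-J}/4$ from $x^*$. Take the largest $J$ for which the above $O(\rho^{-2J})$ bound on the number of copies is at most $n$. Then $\rho^{-J}=\Omega(\sqrt N)$ and $J=O(\log N)$. Lemma~\ref{lem:slow} and a periodic extension finish the proof.
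\end{proof}

\begin{remark}
The matchings do not depend on the algorithm; only the holding times do. So shrinking the stepsize as a function of $N$ does not help. Diminishing stepsizes, projection onto a known bounded set, and gains chosen after the switching period is known are outside the scope of the theorem.
\end{remark}

\begin{remark}
The overshoot can build up quickly. For $c=0$, algorithm \eqref{eq:ifp} is linear in $(x-x^*,z)$, and each step is nonexpansive in the norm $\sqrt V$. A matching gives a block-diagonal map with finitely many kinds of blocks. Its powers converge by the proof of Lemma~\ref{lem:adm}, hence at a geometric rate independent of $N$. The errors of the $R$ rounds add up, so holding each matching for $O(\log R)$ steps suffices. The whole period then has $O(\log^5N\log\log N)$ steps.
\end{remark}

\subsection{Number of Triggering Events}
Condition \eqref{eq:trigger} is scale-invariant, so events may continue forever as the agents converge. We count those that occur above a given resolution. A broadcast of agent $i$ at step $k+1$ is a \emph{$\zeta$-event} if $\Delta_i(k)\ge\zeta$.

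\begin{theorem}\label{thm:events}
For every graph sequence, algorithm \eqref{eq:ifp} has at most $\alpha nE_0/(\gamma\zeta^2)$ $\zeta$-events. Under Assumptions~\ref{as:cost}--\ref{as:irr} with quadratic costs, there are $c_2,C_2>0$ such that, for all small $\zeta$ and all $n\ge C_2\log^4(1/\zeta)$, some periodic UJSC sequence of matchings causes at least $c_2N\zeta^{-2}$ $\zeta$-events.
\end{theorem}
\begin{proof}
The upper bound follows by summing \eqref{eq:diss}.

For the lower bound, it suffices to construct rounds with $\Omega(N\zeta^{-2})$ meetings at distance at least $3\zeta$. Indeed, apply Lemma~\ref{lem:slow} with long empty phases. Each such meeting then starts at distance at least $2\zeta$, so $\Delta_i\ge\zeta$ by \eqref{eq:pair}. While the matching is held, $\Delta_i$ is constant until one of the two agents broadcasts. It tends to zero if the matching is held forever. So a long enough holding time yields a $\zeta$-event.

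Normalize $H_1=I$. Translate and scale so that $\pm v_0$ are attainable for type~1, for a unit vector $v_0$. Let $\zeta'$ be a constant multiple of $\zeta$ such that distance $\zeta'$ in the new coordinates implies distance at least $3\zeta$ in the original ones.

\emph{Step 1: a tree of splittings.}
Let $\Lambda^2=4m/(1-\rho^2)$, and build a tree with root label $v_0$. A node with label $v$ is a leaf if $\|v\|\le\Lambda\zeta'$. Otherwise, its children carry the labels $v_s$ of Lemma~\ref{lem:split}. The depth is at most some $J=O(\log(1/\zeta))$, independent of $b$. Choose $b=O(J^2)$ with $C_0b^{-1/2}\le1/(2J)$.

By \eqref{eq:split}, the squared norms of the leaves sum to at least $1/2$. On any antichain, that is, any set of nodes none of which descends from another, they sum to at most $1$. For each $j\ge0$, the nodes with norm in $(\Lambda\zeta'\rho^{-j},\Lambda\zeta'\rho^{-j-1}]$ form an antichain. So the number of internal nodes is at most
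\[
\sum_{j\ge0}\frac{\rho^{2j}}{(\Lambda\zeta')^2}=\frac{1}{4m\zeta'^2}.
\]
There are thus at most $1/(4\zeta'^2)$ leaves, and those of norm below $\zeta'$ contribute at most $1/4$. Hence at least $(2\Lambda\zeta')^{-2}$ leaves have norm at least $\zeta'$.

\emph{Step 2: traversal with few agents.}
Give each participating agent a \emph{twin} of the same type at the opposite position, and let the twins mirror every meeting. When an agent meets its own twin, both go to $0$. Reserve for each depth a workspace of $C_0b$ agents of each type at $0$, together with their twins. The workspaces contain $O(J^3)$ agents in total.

Process a node, given a batch at its label, as follows. At a leaf, each agent of the batch meets its twin. At an internal node, apply Lemma~\ref{lem:split} with the workspace of that depth, and process the children one after another. Then let every agent of the batch and of this workspace meet its twin. The workspace is now back at $0$ and can be used again. So each batch at $v_0$, with twins at $-v_0$, yields at least $b(2\Lambda\zeta')^{-2}$ meetings at distance at least $2\zeta'$.

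\emph{Step 3: preparation.}
An agent of type~1 at $\pm v_0$ costs $O(1)$ copies, and one more meeting gives such an agent at $0$. Meeting a fresh type-1 agent at $0$ multiplies the position of a type-$p$ agent by $(H_p+I)^{-1}H_p$, whose norm is below one. So $O(\log(1/\zeta))$ meetings bring any agent within $\zeta^2$ of $0$.

All workspaces are prepared to this accuracy with $O(\log^4(1/\zeta))$ copies, which is at most $n/2$ for large $C_2$. Rounds are linear and nonexpansive for \eqref{eq:inner}. The inaccuracy therefore changes every later position by $O(J^{3/2}\zeta^2)$, which is at most $\zeta'/2$ for small $\zeta$. The remaining copies supply $\Omega(n/b)$ batches at $v_0$ with their twins. Processing them in turn gives $\Omega(n\zeta^{-2})$ meetings at distance at least $\zeta'$.
\end{proof}

\begin{remark}
No such schedule exists for scalar quadratic costs with curvatures $h_i$ when $N$ is polylogarithmic in $1/\zeta$. By convexity, a meeting of $i$ and $j$ lowers $\sum_{s<t}h_sh_t|x_s-x_t|$ by at least $h_ih_j|x_i-x_j|$. So only $O(N^2\zeta^{-1})$ meetings occur at distance at least $\zeta$.
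\end{remark}

\section{Numerical Example}
The following example can be checked by hand. Let $m=2$, $K=3$ and $g_p(\mathrm x)=\frac12(\mathrm x-x_p^\circ)^TH_p(\mathrm x-x_p^\circ)$, with
\[
H_1=I,\qquad H_2=\begin{pmatrix}3&0\\0&1\end{pmatrix},\qquad H_3=\begin{pmatrix}2&1\\1&2\end{pmatrix},
\]
and $x_1^\circ=(3,0)$, $x_2^\circ=(-1,0)$, $x_3^\circ=(0,0)$. Then $\mu=1$, $l=3$, $x^*=0$ and $E_0=6$. Assumption~\ref{as:irr} holds because $H_2$ and $H_3$ share no eigenvector. For $\alpha=1$ and $\delta=1/3$ we get $\nu=-7/6$, so \eqref{eq:gains} allows any $\beta<3/7$.

\textbf{Reachable set}: All local minimizers lie on the horizontal axis. A single meeting of types 1 and 3 ends at $(9/8,-3/8)$, already outside their convex hull. The profile
\[
y_1=(0,\sqrt6),\qquad y_2=(0,-\sqrt6),\qquad y_3=(0,0)
\]
has $\sum_p\nabla g_p(y_p)=0$ and $E(y)=6$. By Theorem~\ref{thm:reach}, switching can turn the entire disagreement onto the vertical axis with arbitrarily small relative loss. Type~3 starts and ends at the optimum. Yet without it, the vertical coordinates in \eqref{eq:ifp} would remain zero forever.

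\textbf{Overshoot}: Initially no error exceeds $3$. Inequality \eqref{eq:l2} bounds every later error by $\sqrt{8N}$, and Theorem~\ref{thm:peak} shows that this is attained up to a constant factor. Replacing each $H_p$ by $I+\epsilon(H_p-I)$ with $\epsilon>0$ preserves Assumption~\ref{as:irr}. So the order $\sqrt N$ persists at condition number $1+2\epsilon$, in contrast with Remark~\ref{rem:scalar}.

\section{Conclusion}
For irreducible vector-valued problems, conservation of the gradient sum and the IFP storage inequality describe completely the rest profiles to which switching can drive the IFP-based algorithm in a large network. No admissible algorithm avoids any of these profiles. For quadratic costs, the resulting bounds on the worst agent and on the number of events are sharp in order.

\end{document}
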